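# A Converse Separation Theorem for Active State Trajectory Estimation and Obfuscation in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoother entropy of a partially observed Markov decision process (POMDP) measures uncertainty about the whole state trajectory, yet it can be optimised by policies that use only the current belief state. We determine which other trajectory criteria share this property, and how much is lost for those that do not. Let $\Psi$ be any function of the trajectory posterior that ignores how trajectories are labelled and is bounded on two-point distributions. We prove that the regret of the best belief-state policy, in the worst case over finite POMDPs and horizons, *equals* the least oscillation of $\Psi-\beta H$ over real $\beta$, where $H$ is Shannon entropy. Up to scale and shift, the smoother entropy is therefore the only such criterion for which the belief state always suffices. For every other such criterion, optimising a multiple of the smoother entropy gives the best worst-case guarantee available to a belief-state method. For the trajectory error probability the worst-case regret is one, in both estimation and obfuscation. We also classify, without any invariance or regularity assumption, the criteria that admit optimal belief-state policies for all models and running costs.

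**Index Terms:** POMDP, separation principle, entropy, smoothing, functional equations.

## I. Introduction

Most methods for controlling a partially observed system rest on the separation principle: a Bayesian filter compresses the past into a belief state, and the controller acts on that belief alone. The principle holds for additive costs [1], [2]. It is not evident for objectives that concern knowledge of an entire trajectory, as in tracking, mapping and privacy, because the filter discards what is known about earlier states.

Molloy and Nair [3] showed that it nevertheless holds for the *smoother entropy*, the conditional Shannon entropy of the trajectory given the measurements and controls. They motivated this criterion through bounds on the probability of estimating the trajectory incorrectly. Two questions follow. Could the error probability itself, or another measure of trajectory uncertainty, be treated in the same way? If not, is there a better belief-state substitute for it than the smoother entropy? We answer both questions in the worst case over models.

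### A. Related Work

Costs that are functions of the belief state are treated in [4], and the smoother entropy was brought into this form in [3]. It was combined with the entropy of the measurements and controls in [5]. Other objectives have been handled by changing the information state, including risk-sensitive costs [6] and costs that depend on the initial state [7]. These works find a sufficient statistic for a given criterion. We fix the statistic and find all the criteria.

Shannon entropy has many axiomatic characterisations. Faddeev [8] derived it from symmetry, continuity and the chain rule, and Diderrich [9] replaced continuity by boundedness. Jiao et al. [10] derived it from a data-processing property of the value of side information. Our zero-regret case reduces to Diderrich's theorem once the chain rule has been extracted from a control problem.

Nonzero regret requires a stability theorem. Székelyhidi asked whether the three-point chain rule, known as the fundamental equation of information, is stable. The survey [11] covers its variants of degree $\alpha\neq1$ and leaves the Shannon case open; see [12] for a partial result. We prove the bounded case and extend it to every alphabet size with one constant.

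Our exact lower bound adapts counter-current heat exchange, in which repeated pairwise mixing almost completely swaps the contents of two reservoirs [13], [14].

### B. Contributions

Call a function of the trajectory posterior an *uncertainty measure* if it is label-invariant and bounded on two-point distributions. For POMDPs with finite state, control and measurement spaces, we establish the following.

1. The worst-case regret of belief-state policies for an uncertainty measure $\Psi$ is exactly $\inf_\beta\operatorname{osc}(\Psi-\beta H)$ (Theorem IV.2). The value is unchanged if the policies also receive any fixed number of bits about the past at each step.
2. The same formula holds up to a universal constant factor when posteriors are restricted to at most $n$ trajectories, for each $n\ge3$ (Theorem IV.1).
3. An arbitrary criterion admits optimal belief-state policies for all models and running costs if and only if, apart from a terminal term, it is additive over the backward kernels of the posterior (Theorem III.1).

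None of these results assumes continuity or concavity.

### C. Paper Organisation

Section II formulates the problem. Section III gives the classification, and Section IV determines the regret. Section V draws operational consequences, Section VI works through a small example, and Section VII concludes.

### D. Notation

We write $X^T=(X_0,\dots,X_T)$ and use natural logarithms. An *atom* of a probability mass function (pmf) is a nonzero entry. The set of pmfs with at most $n$ atoms is $\Delta_n$, and $\Delta_\infty=\bigcup_n\Delta_n$. A point mass is $\delta$, or $\delta_x$ if it is located at $x$. The uniform pmf on $m$ points is $\mathsf u_m$.

For a pmf $r$ and pmfs $q=(q_x)$, the pmf $r\circ q$ has entries $r(x)q_x(z)$. Independent products are denoted by $\otimes$. We put $\operatorname{osc}f=\sup f-\inf f$.

## II. Problem Formulation and Solution Approach

This section defines the control problem and the regret of belief-state policies.

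### A. Active Estimation or Obfuscation with a General Criterion

We use the model of [3] with finite spaces $\mathcal X=\{1,\dots,N_x\}$, $\mathcal U$ and $\mathcal Y$. The law of $(X_0,Y_0)$ is given, and

$$
A^{x,\bar x}(u)=P(X_{k+1}=x\mid X_k=\bar x,U_k=u),\qquad B^{x,y}(u)=P(Y_{k+1}=y\mid X_{k+1}=x,U_k=u).
$$

A policy $\mu\in\mathcal P$ draws $U_k$ from a pmf that depends on the *record* $(Y^k,U^{k-1})$. The belief state $\pi_k$ is the conditional pmf of $X_k$ given this record. The *trajectory posterior* $\mathsf P$ is the conditional pmf of $X^T$ given $(Y^T,U^{T-1})$. As functions of the record, neither depends on the policy.

For a real-valued criterion $\Psi$, we consider

$$
\inf_{\mu\in\mathcal P}\;E_\mu[\Psi(\mathsf P)]+J(\mu),\qquad J(\mu)=E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big].\tag{1}
$$

An *instance* consists of a model, a horizon and costs $c_k$. Taking $\Psi=\beta H$ gives the problem of [3]. Replacing $\Psi$ by $-\Psi$ exchanges estimation and obfuscation.

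*Remark II.1.* Time-varying kernels can be imposed by adding a clock to the state. Alternatively, each time can be given its own controls, with a penalty for using any others. An instance has finitely many posteriors, so the penalty can exceed the range of the remaining objective. Replacing penalised controls by permitted ones then improves any policy that uses them. This second method adds no states.

### B. Regret of Belief-State Policies

A *belief-state policy* draws $U_k$ from a pmf that depends only on $k$ and $\pi_k$. More generally, let $\mathcal P_\ell$ contain the policies for which this pmf depends only on $k$, $\pi_k$ and an advice string $Z_k\in\{0,1\}^\ell$. The advice may be any function of the record, chosen as part of the policy. Thus $\mathcal P_0$ is the class of belief-state policies.

The *regret* of $\mathcal P_\ell$ in an instance is the increase in (1) when $\mathcal P$ is replaced by $\mathcal P_\ell$.

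An *uncertainty measure* is a function $\Psi:\Delta_\infty\to\mathbb R$ that depends only on the multiset of atoms and is bounded on $\Delta_2$. For $3\le n\le\infty$, let $L_n^\ell(\Psi)$ be the supremum of the regret of $\mathcal P_\ell$ over instances whose trajectory posteriors all lie in $\Delta_n$. We compare it with

$$
D_n(\Psi)=\inf_{\beta\in\mathbb R}\ \operatorname*{osc}_{\Delta_n}\,(\Psi-\beta H).
$$

### C. Solution Approach

One inequality is immediate. By [3, Theorem IV.1], problem (1) with criterion $\beta H$ has an optimal belief-state policy $\mu^\beta$. If $\mu^\beta$ is used for $\Psi$, its excess cost is at most the oscillation of $\Psi-\beta H$ over the possible posteriors. Hence

$$
L_n^\ell(\Psi)\le D_n(\Psi).\tag{2}
$$

To prove converses, we construct records that have the same belief state but different posteriors over the past. Small regret will force an approximate chain rule, and this will force $\Psi$ to be close to a multiple of $H$. A second construction then turns the whole remaining discrepancy into regret.

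## III. Criteria with Optimal Belief-State Policies

We first treat exact optimality for arbitrary criteria, which may depend on the labels of the states.

Given the record, the posterior is a product of factors involving consecutive states, so it is the law of a Markov chain. For a Markov pmf $p$ on $\mathcal X^{T+1}$, let $p_k$ and $p_{T-1,T}$ denote its marginals. Let $\overleftarrow p_k(\cdot\mid x)$ be its *backward kernel*, the law of $X_k$ given $X_{k+1}=x$. Sums below omit states of zero probability.

**Theorem III.1.** *Fix $\mathcal X$ and $T\ge2$, and let $\Psi$ be any real function on the Markov pmfs on $\mathcal X^{T+1}$. The following are equivalent.*

*i) Every instance of (1) with this state space and horizon has an optimal belief-state policy.*

*ii) There are functions $\phi,\phi_0,\dots,\phi_{T-2}$ such that, for every Markov pmf $p$,*

$$
\Psi(p)=\phi(p_{T-1,T})+\sum_{k=0}^{T-2}\sum_x p_{k+1}(x)\,\phi_k\big(x,\overleftarrow p_k(\cdot\mid x)\big).\tag{3}
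$$

*Proof.* That ii) implies i) follows by the argument used for entropy in [3], [5]. Given $X_{k+1}=x$ and the complete record, the pmf of $X_k$ is proportional to $A^{x,\cdot}(U_k)\pi_k(\cdot)$. By the tower property, the $k$th term of (3) therefore has the same expectation as a function of $(\pi_k,U_k)$. The posterior of $(X_{T-1},X_T)$ is a function of $(\pi_{T-1},U_{T-1},Y_T)$. Thus (1) is a belief-state Markov decision process, and dynamic programming gives i).

Now assume i). Let $p^{[k]}$ be obtained from $p$ by overwriting $X_0,\dots,X_{k-1}$ with state $1$. Let $\langle q,x\rangle_k$ be the law under which the state is $1$ before time $k$, has pmf $q$ at time $k$, and is $x$ afterwards. Define

$$
\phi(p_{T-1,T})=\Psi(p^{[T-1]}),\qquad \phi_k(x,q)=\Psi(\langle q,x\rangle_k)-\Psi(\langle\delta_1,x\rangle_k).
$$

By telescoping, it suffices to prove, for $0\le k\le T-2$, that

$$
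\Psi(p^{[k]})-\Psi(p^{[k+1]})=\sum_xp_{k+1}(x)\,\phi_k\big(x,\overleftarrow p_k(\cdot\mid x)\big).\tag{4}
$$

Both sides vanish if $p_k=\delta_1$, so suppose $p_k(1)<1$.

We build an instance using the penalties of Remark II.1. The state is $1$ before time $k$, and $X_k\sim\frac12(\delta_1+p_k)$. The measurement $Y_k$ equals $0$ with probability $1/(1+p_k(1))$ when $X_k=1$, and equals $1$ in all other cases. This produces two equally likely branches, with beliefs $\delta_1$ and $p_k$.

Two controls are available at time $k$:

- Control $0$ draws $X_{k+1}$ independently from $p_{k+1}$ and costs $\lambda\mathbf 1\{X_k\ne1\}$.
- Control $1$ applies the forward kernel of $p$ and costs $\lambda(1-p_k(1))/2$.

For large $\lambda$, every optimal policy uses control $i$ on branch $i$. The measurements $Y_{k+1},\dots,Y_{T-1}$ are constant. Both branches then have belief $p_{k+1}$ at time $k+1$.

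A *continuation* $\gamma$ specifies the remaining transition kernels and the kernel of $Y_T$. Let $w_i(\gamma)$ be the expected value of $\Psi$ on branch $i$. We claim that $w_1-w_0$ does not depend on $\gamma$.

Suppose first that $\gamma$ and $\gamma'$ differ only in the kernels governed by one control $U_j$, where $k<j<T$. Offer this choice at time $j$, fix all other kernels, and charge $\gamma$ the constant

$$
\tfrac12\sum_{i=0}^1\big[w_i(\gamma')-w_i(\gamma)\big].
$$

If $w_1-w_0$ differs between $\gamma$ and $\gamma'$, the branches strictly prefer opposite controls. Their beliefs at time $j$ are equal, which contradicts i). Any two continuations are connected by such changes, so the claim holds.

With the kernels of $p$ and a constant $Y_T$, the difference $w_1-w_0$ is the left side of (4). With identity transitions and $Y_T=X_T$, it is the right side. ∎

The smoother entropy has the form (3) with $\phi=H$ and $\phi_k(x,q)=H(q)$. The sum of the marginal smoothing entropies does not when $N_x\ge2$, since (4) at $k=0$ would read $H(X_0)=H(X_0\mid X_1)$.

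## IV. The Regret of Belief-State Policies

From here on, $\Psi$ is an uncertainty measure. Adding a constant changes neither $L_n^\ell$ nor $D_n$, so in the proofs we take $\Psi(\delta)=0$.

### A. Switched Chains

A *switched chain* is a finite, time-inhomogeneous Markov chain that is observed only through a function of its final state. Some of its steps, say $S$ of them, are *switches*. Given a setting $e\in\{0,1\}^S$, the $j$th switch applies a fixed involution $\tau_j$ to the state if $e_j=1$, and does nothing otherwise.

We require the law of the state entering switch $j$ to be invariant under $\tau_j$. The marginal laws of the state are then the same for all settings. Let $v(e)$ be the expected value of $\Psi$ at the posterior of the path given the observation.

**Lemma IV.1.** *If all posteriors of a switched chain lie in $\Delta_n$, then for every $\ell\ge0$,*

$$
L_n^\ell(\Psi)\ge 2^{-S}\sum_e v(e)-\min_e v(e).
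$$

*Only instances with $J=0$ are needed.*

*Proof.* Add to the state a clock and a fixed index $i$, drawn uniformly from $\{1,\dots,m\}$. Replace switch $j$ by three steps.

1. A uniform vector $\sigma_j\in\{0,1\}^m$ is stored in the state and measured. The map $\tau_j$ is applied if $\sigma_j(i)=1$.
2. The vector $\sigma_j$ is erased from the state.
3. The controller selects $V_j\in\{0,1\}^m$, and $\tau_j$ is applied if $V_j(i)=1$.

Other controls have no effect. The final measurement gives $i$ and the observation of the chain, and all remaining measurements are constant.

For index $i$, the effective setting is $e^i=(\sigma_j(i)\oplus V_j(i))_j$. The trajectory posterior is a relabelling of the posterior of the switched chain at that setting. The arrays $\sigma$ and $V$ are independent of the index and of the chain's own randomness. A policy therefore has cost $m^{-1}\sum_iE[v(e^i)]$. An unrestricted policy knows $\sigma_j$ when it selects $V_j$, and so attains $\min_e v(e)$.

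By invariance, the belief after step 2 is the same for every record. Under a policy in $\mathcal P_\ell$, the array $V$ is thus a function of $S\ell$ advice bits and of randomness independent of $\sigma$. The rows $\sigma^i=(\sigma_j(i))_j$ are independent, so

$$
\sum_iI(\sigma^i;V)\le I(\sigma;V)\le S\ell\log2.
$$

Since $H(e^i)\ge H(\sigma^i\mid V)$, the relative entropy of $e^i$ from the uniform law is at most $I(\sigma^i;V)$. By Pinsker's and Jensen's inequalities, the average total variation distance from the uniform law is at most $\sqrt{S\ell\log 2/(2m)}$. Letting $m\to\infty$ proves the lemma. When $\ell=0$, it suffices to take $m=1$. ∎

A *hidden draw* with pmf $q$ at a state appends an independent symbol with pmf $q$ to that state, and deletes the symbol at the next step. It adds uncertainty to the trajectory without affecting later beliefs.

**Lemma IV.2.** *Whenever $r\circ q\in\Delta_n$,*

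$$
\Big|\Psi(r\circ q)-\Psi(r)-\sum_xr(x)\Psi(q_x)\Big|\le4L_n^\ell(\Psi).\tag{5}
$$

*Proof.* Start from $(j,x)$, where $j$ is a fair bit and $x\sim r$ independently. Make a hidden draw with pmf $q_x$ at each state $(0,x)$. Then apply one switch that flips $j$. Finally observe $j$, and also observe $x$ if $j=1$. This gives

$$
v(0)=\tfrac12\Psi(r\circ q),\qquad v(1)=\tfrac12\Big[\Psi(r)+\sum_xr(x)\Psi(q_x)\Big].
$$

Lemma IV.1 yields $L_n^\ell(\Psi)\ge\frac12|v(0)-v(1)|$. ∎

### B. Stability of the Chain Rule

Iterating an approximate chain rule accumulates errors as the number of atoms grows. We show that the distance to Shannon entropy nevertheless stays bounded. We use an elementary case of a theorem of Skof [15].

**Lemma IV.3.** *Let $f$ be bounded on $[0,1]$ or on $\{0,1/N,\dots,1\}$. If $|f(s+t)-f(s)-f(t)|\le\eta$ whenever $s+t\le1$, then $|f(s)-sf(1)|\le3\eta$ for all $s$.*

*Proof.* Subtract $sf(1)$ and put $M=\sup|f|$. For $s\le\frac12$, doubling gives $|f(s)|\le(M+\eta)/2$. For $s>\frac12$, we have $|f(s)|\le|f(1-s)|+\eta$. Hence $M\le(M+3\eta)/2$. ∎

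**Lemma IV.4.** *There is a universal constant $C$ with the following property. If $3\le n<\infty$ and the left side of (5) is at most $\epsilon$ whenever $r\circ q\in\Delta_n$, then $D_n(\Psi)\le C\epsilon$.*

*Proof.* All constants in $O(\epsilon)$ are universal. Subtracting a multiple of $H$ from $\Psi$ preserves the hypothesis.

*Step 1: Two atoms.* For $a,b\ge0$, let

$$
F(a,b)=(a+b)\,\Psi\Big(\frac a{a+b},\frac b{a+b}\Big),\qquad F(0,0)=0.
$$

This function is symmetric, homogeneous of degree one, and bounded on bounded sets. Grouping three masses in two ways gives

$$
|F(a,b)+F(a+b,c)-F(b,c)-F(a,b+c)|\le2\epsilon(a+b+c).\tag{6}
$$

We average over $c$, in the spirit of Tverberg [16], after wrapping it onto a circle. For $a\in[0,1]$ and $c\in[0,1)$, define

$$
\Gamma(a,c)=F(a,c)-\mathbf 1\{a+c\ge1\}\,F(1,a+c-1).
$$

We claim that, for $a+b\le1$,

$$
|\Gamma(b,c)+\Gamma(a,(b+c)\bmod1)-\Gamma(a+b,c)-F(a,b)|\le8\epsilon.\tag{7}
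$$

If $b+c<1$, the indicator terms cancel and (6) applies. Otherwise put $d=b+c-1$, so that $a+d<1$. The expression in (7) is then

$$
\big[F(b,c)+F(a,b+c)-F(a+b,c)-F(a,b)\big]+\big[F(a,d)+F(a+d,1)-F(d,1)-F(a,d+1)\big].
$$

By (6), each bracket has absolute value at most $4\epsilon$, proving the claim.

The bounded functions on the abelian group $\mathbb R/\mathbb Z$ admit a translation-invariant mean, that is, a positive, normalised, translation-invariant linear functional [17, §17]. For measurable $\Psi$, the Lebesgue integral suffices. Let $g(a)$ be the mean of $\Gamma(a,\cdot)$. Then $g$ is bounded, $g(0)=g(1)=0$, and (7) gives

$$
|g(a)+g(b)-g(a+b)-F(a,b)|\le8\epsilon\qquad(a+b\le1).\tag{8}
$$

Fix $t\in[0,1]$. By (8) and homogeneity, the function $a\mapsto g(ta)-tg(a)$ satisfies Lemma IV.3 with $\eta=16\epsilon$. Therefore

$$
|g(ta)-tg(a)-ag(t)|\le48\epsilon.
$$

Stability of this last equation is due to Tabor [18], and the bounded case has a short proof. The function $G(s)=e^sg(e^{-s})$ satisfies

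$$
|G(s+s')-G(s)-G(s')|\le48\epsilon\,e^{s+s'}\qquad(s,s'\ge0).
$$

Put $\beta=G(1)$. Lemma IV.3 gives $G(s)=\beta s+O(\epsilon)$ on $[0,1]$. For $s>1$, we have $|G(s)-G(s-1)-\beta|\le48\epsilon e^s$. Summing a geometric series gives $G(s)=\beta s+O(\epsilon e^s)$ for all $s\ge0$.

Thus $g(t)=-\beta t\log t+O(\epsilon)$, and (8) shows that $\Psi=\beta H+O(\epsilon)$ on $\Delta_2$. Subtract $\beta H$ from $\Psi$.

*Step 2: Uniform pmfs.* The function $j\mapsto\Psi(\mathsf u_{2^j})$ is additive to within $\epsilon$ on $0\le j\le\lfloor\log_2n\rfloor$. Lemma IV.3 gives a number $\alpha$ with $|\Psi(\mathsf u_{2^j})-\alpha j|\le3\epsilon$. Taking $j=1$ shows that $\alpha=O(\epsilon)$.

After subtracting $\alpha H/\log2$, we therefore have $\Psi=O(\epsilon)$ on both $\Delta_2$ and these uniform pmfs. Any other $m\le n$ can be written as $m=2^j+m'$ with $0<m'<2^j$. Splitting $\mathsf u_m$ into two blocks gives

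$$
|\Psi(\mathsf u_m)|\le O(\epsilon)+\tfrac12|\Psi(\mathsf u_{m'})|.\tag{9}
$$

By induction, $\Psi(\mathsf u_m)=O(\epsilon)$ for all $m\le n$.

*Step 3: All pmfs.* Let $E_k=\sup_{\Delta_k}|\Psi|$. Splitting a pmf into two blocks gives

$$
E_{\min(2k,n)}\le E_k+O(\epsilon).\tag{10}
$$

In particular, $E_k$ is finite for $k\le n$.

Take $k=\lfloor n/3\rfloor$ and $p\in\Delta_k$. Cut each atom of $p$ into pieces of mass $1/(2k)$ and at most one smaller remainder. The result is a pmf $p'=p\circ q$ with at most $3k\le n$ atoms. Each $q_x$ is uniform apart from at most one atom, so Step 2 and the hypothesis give $\Psi(q_x)=O(\epsilon)$. Hence $\Psi(p)=\Psi(p')+O(\epsilon)$.

Now group the atoms of $p'$ differently. The full pieces form a uniform block. The remainders form a block with at most $k$ atoms and mass below $\frac12$. It follows that $|\Psi(p')|\le O(\epsilon)+E_k/2$.

Taking the supremum over $p$ gives $E_k=O(\epsilon)$. Since $n\le8k$, at most three applications of (10) give $E_n=O(\epsilon)$. ∎

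**Theorem IV.1.** *There is a universal constant $c>0$ such that, for every uncertainty measure $\Psi$, every $3\le n<\infty$ and every $\ell\ge0$,*

$$
c\,D_n(\Psi)\le L_n^\ell(\Psi)\le D_n(\Psi).
$$

*Proof.* Combine (2) with Lemmas IV.2 and IV.4. ∎

### C. The Exact Regret

A belief-state policy sets a single switch correctly half of the time. To remove the resulting constant factor, we combine many switches so that random settings have an almost deterministic effect.

Take two groups of states, $a_1,\dots,a_K$ and $b_1,\dots,b_K$. An *exchanger* consists of $K^2$ switches, indexed by $(i,j)$ in lexicographic order. Switch $(i,j)$ transposes $a_i$ and $b_j$. This is the counter-current arrangement of [13], [14].

**Lemma IV.5.** *Suppose the state enters an exchanger uniformly distributed in either group, and the switches are set by independent fair bits. It leaves in the same group with probability at most $\sqrt{2/K}$.*

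*Proof.* A state involved in switch $(i,j)$ leaves it at $a_i$ or $b_j$ with equal probability. Its next switch is $(i,j+1)$ in the first case and $(i+1,j)$ in the second, if that switch exists.

A state starting at $a_i$ therefore ends in the first group exactly when $K$ outcomes of the first kind precede $K-i+1$ of the second. Let $W$ count the outcomes of the second kind before the $K$th of the first, in an infinite sequence of fair trials. It has mean $K$ and variance $2K$. The required probability is

$$
\frac1K\sum_{i=1}^KP(W\le K-i)=\frac{E[(K-W)_+]}K\le\sqrt{\frac2K}.
$$

The other group is symmetric. ∎

We can now prove our main result.

**Theorem IV.2.** *For every uncertainty measure $\Psi$ and every $\ell\ge0$,*

$$
L_\infty^\ell(\Psi)=\inf_{\beta\in\mathbb R}\ \operatorname*{osc}_{\Delta_\infty}\,(\Psi-\beta H),
$$

*where both sides may be infinite. The identity also holds if only instances with $J=0$ are allowed.*

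*Proof.* Let $L$ be the worst-case regret over instances with $J=0$. By (2), it suffices to prove $L\ge D_\infty(\Psi)$, and we may assume $L<\infty$.

The lower bound in Theorem IV.1 uses only such instances. For each $n$ there is therefore a number $\beta_n$ such that $\Psi-\beta_nH$ has oscillation at most $L/c+1$ on $\Delta_n$. Comparing $\delta$ with $\mathsf u_2$ shows that $(\beta_n)$ is bounded. For any limit point $\beta$, the function $\Phi=\Psi-\beta H$ is bounded on $\Delta_\infty$.

Fix arbitrary pmfs $p$ and $p'$. We show that $L\ge\Phi(p')-\Phi(p)$.

Take $M$ *batches* and one *buffer*, each consisting of $K$ cells. The state starts uniformly distributed over all $(M+1)K$ cells. Round $t=1,\dots,M$ has three stages.

1. Apply an exchanger between batch $t$ and the buffer.
2. Make a hidden draw with pmf $p$ at every cell of batch $t$, and with pmf $p'$ at every cell of the buffer.
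3. Apply a second exchanger between batch $t$ and the buffer.

The final cell is observed. The cell is uniformly distributed throughout, so this is a switched chain.

For a fixed setting, the final cell determines the entire sequence of cells. The posterior is then the product of the pmfs of the hidden draws made along that sequence. Its expected entropy is

$$
\frac M{M+1}\big[H(p)+H(p')\big]
$$

for every setting. Differences between values of $v$ are consequently due to $\Phi$ alone.

With every switch off, the posterior is $p$ unless the state starts in the buffer. That exception has probability $1/(M+1)$.

Now choose the setting uniformly, and put $\theta=\sqrt{2/K}$. Consider two events in round $t$: the state is in batch $t$ both before and after the first exchanger, or it is in the buffer both before and after the second. The cell entering an exchanger is uniform and independent of that exchanger's settings. By Lemma IV.5, each event has probability at most $\theta/(M+1)$.

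Suppose none of these $2M$ events occurs and the state starts in batch $t$. It waits there until round $t$, crosses to the buffer, receives one draw with pmf $p'$, returns to batch $t$, and stays there. Thus the posterior is $p'$ with probability at least $1-2\theta-1/(M+1)$.

Lemma IV.1 now gives

$$
L\ge2^{-S}\sum_ev(e)-v(0)\ge\Phi(p')-\Phi(p)-\Big(2\theta+\frac2{M+1}\Big)\operatorname{osc}\Phi.
$$

Let $K,M\to\infty$, and then take the supremum over $p$ and $p'$. This gives $L\ge\operatorname{osc}\Phi\ge D_\infty(\Psi)$. ∎

**Corollary IV.1.** *An uncertainty measure admits an optimal belief-state policy in every instance with $J=0$ if and only if it equals $\beta H+\alpha$ for some real constants $\alpha$ and $\beta$.*

*Proof.* Sufficiency follows from [3, Theorem IV.1]. Conversely, Theorem IV.2 gives $D_\infty(\Psi)=0$. Since $H$ is unbounded, at most one $\beta$ gives a finite oscillation, and that oscillation must be zero. ∎

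Some regularity is necessary. If $\lambda$ is a nonmeasurable solution of $\lambda(st)=\lambda(s)+\lambda(t)$, then $\sum_xp(x)\lambda(p(x))$ is label-invariant and has the form (3).

### D. Small State Spaces

The proof of Theorem IV.2 uses many states. A quarter of the regret already occurs with eight.

**Proposition IV.1.** *Let $\Psi$ be an uncertainty measure. Let $\Lambda$ be the worst-case regret of belief-state policies over instances with at most eight states, with running costs allowed. Then $\Lambda\ge D_\infty(\Psi)/4$.*

*Proof.* In Lemma IV.1, take $m=1$ and replace the clock by the penalties of Remark II.1. A hidden draw with pmf $q$ needs only one spare state: the chain jumps to the spare at a random time with pmf $q$, and returns at a fixed later time. Draws at different states are made in succession.

For $r\in\Delta_2$, the chain of Lemma IV.2 has four states at its switch, and storing $\sigma$ doubles this to eight. Hence the left side of (5) is at most $4\Lambda$ whenever $r\in\Delta_2$.

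Next take two equally likely states with hidden draws $q$ and $q'$. Apply a switch that transposes them, make a hidden draw $s$ at the first state, and observe the state. This gives

$$
|\Psi(q\otimes s)-\Psi(q'\otimes s)-\Psi(q)+\Psi(q')|\le4\Lambda.\tag{11}
$$

Assume $\Lambda<\infty$. Taking $q'=\delta$ shows that $j\mapsto\Psi(\mathsf u_{2^j})$ is additive up to a bounded error. By Hyers' doubling argument [19], it lies within a bounded distance of a linear function. Thus, for some $\beta$, the function $\Phi=\Psi-\beta H$ is bounded on these pmfs. It is also bounded on $\Delta_2$, so the recursion used in (9) bounds it on all uniform pmfs.

Sorting sequences by type divides $q^{\otimes k}$ into polynomially many uniform blocks. Repeatedly halving the list of blocks gives $\Phi(q^{\otimes k})=O(\log k)$, and likewise for $q'$.

Inequality (11) also holds for $\Phi$. Summing it over $s=q^{\otimes i}\otimes q'^{\otimes(k-1-i)}$ for $0\le i<k$ gives

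$$
\big|\Phi(q^{\otimes k})-\Phi(q'^{\otimes k})-k[\Phi(q)-\Phi(q')]\big|\le4k\Lambda.
$$

Dividing by $k$ and letting $k\to\infty$ yields $\operatorname{osc}\Phi\le4\Lambda$. ∎

## V. Operational Interpretations and Comparisons

We now apply these results to specific criteria. Since $D_\infty(-\Psi)=D_\infty(\Psi)$, estimation and obfuscation always have the same worst-case regret.

### A. Trajectory Error Probability

The error probability of the maximum a posteriori (MAP) trajectory estimate corresponds to $\Psi(p)=1-\max_xp(x)$. This function is bounded, so only $\beta=0$ gives a finite oscillation, and $D_\infty(\Psi)=1$. Theorem IV.2 therefore has the following consequence.

**Corollary V.1.** *For every $\epsilon>0$ and $\ell\ge0$, there is a finite POMDP and a horizon for which some policy has MAP error probability below $\epsilon$, while every policy in $\mathcal P_\ell$ has error probability above $1-\epsilon$. There is another for which some policy has error probability above $1-\epsilon$, while every policy in $\mathcal P_\ell$ has error probability below $\epsilon$.*

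In these models, all policies have the same smoother entropy. The bounds of Feder and Merhav [20], used to motivate the criterion in [3], thus do not make a smoother-entropy policy nearly optimal for the error probability. No other choice of belief-state cost can repair this in general.

### B. Criteria Close to the Smoother Entropy

Let $\Psi(p)$ be the least expected number of yes/no questions needed to identify the trajectory. Then $0\le\Psi-H/\log2<1$. The lower end is attained by a point mass, and the upper end is approached by very unequal two-point pmfs.

Optimising the smoother entropy is therefore within one question of optimal, for every model and horizon. By Theorem IV.2, no belief-state method has a better uniform guarantee.

### C. Comparison with Other Uncertainty Measures

For a Rényi entropy of fixed order $\alpha\in[0,\infty]\setminus\{1\}$, we have $L_n^\ell=\Theta(\log n)$. Indeed, $D_n\le\log n$, and comparing $\delta$ with $\mathsf u_n$ confines near-optimal $\beta$ to a bounded interval. Let $p$ have one atom of mass $\frac12$ and $n-1$ other equal atoms. The combination

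$$
\Psi(p)-\tfrac12\Psi(\delta)-\tfrac12\Psi(\mathsf u_n)
$$

is bounded for Shannon entropy, but has magnitude $\frac12\log n+O(1)$ for the Rényi entropy. Theorem IV.1 gives the claim.

For the expected number of guesses, $L_n^\ell=\Theta(n)$. Here $D_n\le n$, while $\Psi(\mathsf u_{m^2})-2\Psi(\mathsf u_m)+\Psi(\delta)=(m-1)^2/2$. The same combination vanishes for $H$, and we may take $m=\lfloor\sqrt n\rfloor$.

These are worst-case statements about the Bayesian filter, and our constructions use distinct records with exactly equal beliefs. The regret can be small in a particular model. A criterion may also have a different sufficient statistic, such as the vector of Viterbi scores for the MAP error probability.

## VI. Worked Example

A single switch with posteriors on at most three trajectories already separates the criteria.

### A. Set-Up

We use the POMDP of Lemmas IV.1 and IV.2 with $m=1$, $r=q_1=\mathsf u_2$ and $q_2=\delta$.

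With the switch off, the posterior is $(\frac12,\frac14,\frac14)$ or $\delta$, each with probability $\frac12$. With the switch on, it is $\mathsf u_2$ with probability $\frac34$ and $\delta$ otherwise. An unrestricted policy can select either case. Every belief-state policy obtains their equal mixture.

### B. Results

Table I gives the exact expected values.

**Table I. Expected uncertainty in the example.**

| Criterion | Minimum over all policies | Every belief-state policy | Maximum over all policies |
|---|---|---|---|
| Smoother entropy (bits) | 3/4 | 3/4 | 3/4 |
| MAP error probability | 1/4 | 5/16 | 3/8 |
| Quadratic entropy $1-\sum_xp(x)^2$ | 5/16 | 11/32 | 3/8 |
| Min-entropy (bits) | 1/2 | 5/8 | 3/4 |

Restarting the example after each final observation gives a fixed, time-invariant POMDP. Min-entropy adds over independent repetitions, so its regret in this model grows linearly with the horizon.

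## VII. Conclusion

Among label-invariant trajectory criteria that are bounded on two-point distributions, only the smoother entropy, up to scale and shift, obeys the separation principle in every finite POMDP. For any other such criterion, the worst-case regret of belief-state control is exactly its oscillation distance from the multiples of Shannon entropy. Without label invariance, the criteria that obey the principle for all running costs are those of the form (3). The exact regret for a fixed number of states, and the regret under mixing assumptions, remain to be determined.
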